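# Constant-Factor Bounds for the Completion Time of Activity Networks with Arbitrary Independent Durations

Claude

*Autonomous unpublished manuscript*

We study the completion time $T$ of an acyclic activity network with independent nonnegative durations. We construct a combinatorial quantity that equals $\mathbb E[T]$ up to an absolute constant factor, for every network and all integrable durations. It is built by nesting two operations: composition in series and packing of disjoint routes in parallel. For finitely supported durations with rational data, it can be computed in deterministic polynomial time. In that setting we also compute a distribution that bounds $T$ from below in the increasing convex order, and from above after a constant dilation. This determines all $L^r$-norms of $T$, and its expected shortfall at every level, up to one absolute constant. The constants are explicit but far too large for numerical use.

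*Key words*: stochastic activity networks; PERT; approximation algorithms; selector processes

*MSC2020 subject classification*: Primary: 90B15; secondary: 60E15, 68W25

*OR/MS subject classification*: Primary: Networks/graphs: stochastic; secondary: project management: PERT

## 1. Introduction.

Projects, parallel computations, and digital circuits are commonly modeled as collections of activities subject to acyclic precedence constraints. If the activities have independent nonnegative durations $Y_1,\dots,Y_n$, the quantity of interest is the completion time

$$T\stackrel{\rm def}{=}\max\Big\{\sum_{i\in S}Y_i:\ S\text{ a path of the network}\Big\}.\tag{1}$$

The evaluation of $\mathbb E[T]$ has been studied since the introduction of PERT in Malcolm et al. [10]. Heidergott and Leahu [8, §8.2] single it out as a central problem and apply their calculus of weak derivatives to it. They expand $\mathbb E[T]$ in a Taylor series with respect to a rate parameter. The coefficients, however, are themselves built from expected completion times of modified networks. This leaves a basic question: can the size of $\mathbb E[T]$ be read off efficiently from the network and the individual distributions?

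Exact evaluation is #P-hard (see Hagstrom [7], and Ando [2] for the distribution function under continuous durations). Many one-sided bounds are available, for example those of Fulkerson [6], Kleindorfer [9], Spelde [15], Devroye [4], and Dodin [5]; see Möhring [12] for a survey. Algorithms with accuracy guarantees are known for uniform durations on networks of bounded pathwidth or treewidth (Ando [1, 2]). Meka [11] gives a deterministic approximation scheme for Gaussian suprema over an explicitly listed index set, whereas (1) may involve exponentially many paths. Simulation applies to every network, but its guarantees are probabilistic. To our knowledge, no deterministic polynomial-time method with a bounded ratio was known for arbitrary networks and distributions.

This paper provides such a method. Specifically, we prove the following:

- For every network and all integrable durations, an explicit quantity $\Delta$ satisfies $c\Delta\le\mathbb E[T]\le C\Delta$ with absolute constants $c,C>0$ (Theorem 7.1).
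- For finitely supported durations with rational data, $\Delta$ can be computed in deterministic polynomial time (Theorem 7.1).
- For the same inputs, one can compute in deterministic polynomial time the law of a random variable $\widehat T$ such that
$$\mathbb E[\varphi(\widehat T)]\le\mathbb E[\varphi(T)]\le\mathbb E[\varphi(C'\widehat T)]$$
for all nondecreasing convex $\varphi$, where $C'$ is an absolute constant (Theorem 7.2).

The results determine orders of magnitude. We do not obtain a $(1+\varepsilon)$-approximation.

The difficulty comes from rare events. An activity may be long with tiny probability, while the network compensates by offering many alternatives. These may be close by or may have branched off much earlier, and they can occur on many scales at once. We therefore keep a value $D(u,v)$ for every ordered pair of points of the network. It is raised whenever sufficiently many disjoint routes from $u$ to $v$ beat it, and routes may use the values already obtained.

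To show that $D$ is not too large, we adapt the minimum-fragment method of Park and Pham [13], in the form given by Bednorz et al. [3]. The main new step is the converse. Once $D$ cannot be raised, every improving route meets a small bottleneck set. We show that any part of a path that $D$ fails to explain has a short description in terms of these sets, and is therefore unlikely to occur. Controlling a description length through the growth of a functional is in the spirit of the majorizing measure theorem (see Talagrand [16]).

The remaining sections proceed as follows. Notation is fixed in §2, and §3 reduces the problem to random subsets of a partially ordered set. The algorithm is given in §4. The lower and upper bounds are proved in §§5 and 6, and §7 applies them to activity networks.

## 2. General notation.

Logarithms are to base 2. For a function $f$ on a finite set $A$, we write

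$$f(A)\stackrel{\rm def}{=}\sum_{x\in A}f_x,\qquad f^A\stackrel{\rm def}{=}\prod_{x\in A}f_x .$$

A *weighted poset* is a finite partially ordered set $(\mathcal P,\prec)$ with weights $w_x\in\{1,2,4,\dots,2^\ell\}$ and probabilities $p_x\in(0,1]$. We adjoin a least point $s$ and a greatest point $t$, and use the following notation:

- For $u\prec v$ in $\mathcal P\cup\{s,t\}$, the symbol $(u,v)$ denotes both the pair and the interval $\{x\in\mathcal P:u\prec x\prec v\}$.
- For $X\subset\mathcal P$, $H(X)$ is the largest weight of a chain contained in $X$.
- $X_p$ is the random set that contains each $x$ independently with probability $p_x$.
- $K\stackrel{\rm def}{=}2^{130}$ and $q_x\stackrel{\rm def}{=}\min\{1,Kp_x\}$. We call $q(A)$ the *mass* of $A$.

## 3. From networks to weighted posets.

We begin with a standard thinning inequality.

**Lemma 3.1.** *If $L\ge1$ and the probabilities $\rho_x$ satisfy $\rho_x\le Lp_x$ for all $x$, then $\mathbb E[H(X_\rho)]\le L\,\mathbb E[H(X_p)]$.*

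Proof. Retain each element of $X_\rho$ independently with probability $1/L$. A heaviest chain keeps a fraction $1/L$ of its weight in expectation. The retained set is stochastically smaller than $X_p$, and $H$ is monotone. □

Consider a network whose durations are integrable and not all almost surely zero. Let $n$ be an upper bound on the number of activities on a path. Let $\tau$ be the least number $2^k$, $k\in\mathbb Z$, such that

$$\sum_i\mathbb E\big[Y_i\mathbb 1_{\{Y_i>\tau\}}\big]\le\tau.\tag{2}$$

Set $\ell=\lceil\log n\rceil$ and $\sigma=2^{-\ell}\tau$. Let $\tilde Y_i$ be the largest member of $\{0,1,2,4,\dots,2^\ell\}$ not exceeding $Y_i/\sigma$.

The *associated poset* has an element $(i,j)$ whenever $\mathbb P(\tilde Y_i=2^j)>0$. Its weight is $2^j$ and its probability is $\mathbb P(\tilde Y_i=2^j\mid\tilde Y_i\le2^j)$. We put $(i,j)\prec(i',j')$ if activity $i$ precedes activity $i'$, directly or indirectly.

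**Lemma 3.2.** *The associated poset satisfies*

$$\max\{\tau/4,\ \sigma\,\mathbb E[H(X_p)]\}\le\mathbb E[T]\le2\sigma\,\mathbb E[H(X_p)]+2\tau .$$

Proof. For fixed $i$, the largest weight of an element $(i,j)$ of $X_p$ (zero if there is none) has the law of $\tilde Y_i$. Hence $H(X_p)$ has the law of the completion time with durations $\tilde Y_i$. The bounds involving $H$ now follow from (2), $n\sigma\le\tau$, and

$$\sigma\tilde Y_i\le Y_i\le2\sigma\tilde Y_i+\sigma+Y_i\mathbb 1_{\{Y_i>\tau\}}.$$

If $\mathbb P(\max_iY_i>\tau/2)\ge1/2$, then $\mathbb E[T]\ge\tau/4$. Otherwise, consider the disjoint events that $Y_i$ alone exceeds $\tau/2$. Independence and the minimality of $\tau$ give

$$\mathbb E[T]\ge\tfrac12\sum_i\mathbb E\big[Y_i\mathbb 1_{\{Y_i>\tau/2\}}\big]>\tau/4.\qquad\square$$

## 4. Tables.

In §§4–6, a weighted poset is fixed. A *table* assigns a nonnegative integer $D(u,v)$ to each pair $u\prec v$. For $x\in(a,b)$, we abbreviate

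$$D(a,x,b)\stackrel{\rm def}{=}D(a,x)+w_x+D(x,b).$$

Section 4.1 describes how entries are raised, and §4.2 describes when to stop.

### 4.1. Routes and bundles.

**Definition 4.1.** A *route* from $u$ to $v$ consists of *junctions* $u=z_0\prec\dots\prec z_k=v$, with each *stage* $(a,b)=(z_{i-1},z_i)$ declared passive or active.

- A passive stage has value $D(a,b)$.
- An active stage carries a nonempty set $U\subset(a,b)$ of elements of equal weight, and has value $\min_{x\in U}D(a,x,b)$.

At least one stage must be active. The *value* of the route is the sum of its stage values, and its *support* is the union of its sets $U$. Its *rank* is the integer $j$ for which $2^j$ is the largest weight in the support. Its *chance* is the product of $\min\{q(U),1/2\}$ over the active stages.

**Definition 4.2.** A *bundle* from $u$ to $v$ is a family of routes from $u$ to $v$ with equal rank, pairwise disjoint supports, and total chance at least $1/2$. A table is *attainable* if it arises from the zero table by steps of the following kinds, each of which raises one entry $D(u,v)$ by one:

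(i) a *series step*, allowed if $D(u,z)+D(z,v)>D(u,v)$ for some $z\in(u,v)$;

(ii) a *parallel step*, allowed if all routes of some bundle from $u$ to $v$ have value greater than $D(u,v)$.

Junctions contribute no weight and need not belong to $X_p$. The next example shows the two ways in which rare elements are exploited.

**Example 4.1.** Let all weights equal one.

(i) Place $N$ groups in series, each consisting of $N$ incomparable elements of probability $1/N$. A fixed chain meets $X_p$ in at most one element on average, yet $\mathbb E[H(X_p)]\ge(1-1/e)N$. Choose a junction in each even group. Each odd group then forms a bundle with one route and one stage, so $D(s,t)\ge N/2$ is attainable.

(ii) Place $N$ chains of length $2k$ in parallel, with a common probability $p\le1/(2K)$. Each chain carries a route with $k$ active singletons and chance $(Kp)^k$. Hence $D(s,t)\ge k$ is attainable once $N(Kp)^k\ge1/2$.

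### 4.2. Closed tables.

**Definition 4.3.** A table is *closed* if it admits no series step and if, for all $u\prec v$ and all integers $0\le j\le\ell$ and $h\ge0$, there is a set $B(u,v,j,h)$ of elements of weight at most $2^j$ with the following properties:

(B1) $q(B(u,v,j,h))\le4^h$.

(B2) $B(u,v,j,0)=\{x\in(u,v):w_x=2^j,\ D(u,x,v)>D(u,v)\}$. This set has mass less than $1/2$ and is contained in every $B(u,v,j,h)$.

(B3) $B(u,v,j,h)$ meets the support of every route from $u$ to $v$ of rank $j$, chance at least $2^{-h}$, and value greater than $D(u,v)$.

**Theorem 4.1.** *For rational $p$, a table that is both attainable and closed can be computed deterministically in time polynomial in $|\mathcal P|$, $2^\ell$, and the encoding length of $p$. Such a table exists for arbitrary $p$.*

Proof. By induction, the entries of an attainable table, and the values of routes from $u$ to $v$, are at most $H((u,v))\le|\mathcal P|2^\ell$. Thus only polynomially many steps can be performed. Series steps are detected directly.

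To look for a parallel step, fix $u,v,j$ and run the following greedy procedure. Among the routes of rank $j$ and value greater than $D(u,v)$ whose supports avoid those already chosen, choose one of largest chance. Shrink each of its sets $U$ of mass at least $1/2$ to a minimal subset with that property. This preserves rank and chance, does not lower the value, and ensures $q(U)\le3/2$. Repeat until no such route remains, which takes at most $|\mathcal P|$ rounds. If the total chance is at least $1/2$, perform a parallel step.

A route of largest chance is found by dynamic programming. For an active stage $(a,b)$, it suffices to consider the sets of all unused $x\in(a,b)$ with $w_x=2^i$ and $D(a,x,b)\ge d$, for integers $i\le j$ and $d$. The state consists of the current junction, the accumulated value, and a flag recording whether weight $2^j$ has been used.

Stop when no series step is possible and all greedy runs have total chance less than $1/2$. The set in (B2), if nonempty, defines a one-stage route that competes in the first greedy round. Its mass is therefore less than $1/2$.

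For $h\ge1$, let $B(u,v,j,h)$ be the union of this set with the supports of the chosen routes of chance at least $2^{-h}$. The greedy rule gives (B3). There are fewer than $2^{h-1}$ such routes, each with at most $h$ active stages. The mass is thus at most $\frac12+\frac34h2^h\le4^h$. □

## 5. The lower bound.

In this section, $D$ is attainable. We turn its construction into a random heavy chain in §5.1 and compare that chain with $X_p$ in §5.2.

### 5.1. Sampling a chain.

For $0\le d\le D(u,v)$, define a recursive procedure $\mathrm{Sample}(u,v,d)$. If $d=0$, it does nothing. Otherwise, consider the step that raised the entry $(u,v)$ to $d$, and let $D'$ be the table just before that step.

- For a series step through $z$, form the chain $u\prec z\prec v$.
- For a parallel step, perform a *draw*. Choose a route of the bundle with probability proportional to its chance. Independently for each of its sets $U$, *select* one element with probability proportional to $q$. Form the chain of junctions and selected elements.

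Then call $\mathrm{Sample}(a,b,D'(a,b))$ for the consecutive pairs $a\prec b$ of this chain, from left to right. By induction over the steps, all the selected elements together form a chain in $(u,v)$ of weight at least $d$.

Let $\mathbf S$ be the chain selected by $\mathrm{Sample}(s,t,D(s,t))$. For a set $A$, write $A[y]=\{x\in A:w_x\ge y\}$.

**Lemma 5.1.** *For $y>0$, an integer $r\ge1$, and $A\subset\mathcal P$,*

$$\mathbb P\big(A\subset\mathbf S[y],\ |\mathbf S[y]|\le r\big)\le64^r(2q)^A.$$

Proof. Given the past, a draw selects all elements of a nonempty set $A'$ with probability at most $2q^{A'}\le(2q)^{A'}$. Indeed, at most one route has $A'$ in its support. That route is chosen with probability at most twice its chance, and each $x\in U$ is then selected with probability $q_x/q(U)$.

Call a draw *large* if the rank $j$ of its bundle satisfies $2^j\ge y$. Every large draw selects an element of $\mathbf S[y]$, and no other draw does. On the event in question, there are therefore at most $r$ large draws.

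Record the execution from left to right as a word. Write one letter for each element of $A$, and enclose the output of each large draw, including its recursive calls, in parentheses. The word has length at most $3r$ over three symbols, so there are at most $4^{3r}$ possible words.

An element of $A$ was selected by the draw whose parentheses enclose it most tightly, and large draws occur in the order of their opening parentheses. The word therefore prescribes, for each $k$, which elements of $A$ are selected by the $k$th large draw. By successive conditioning, each word has probability at most $(2q)^A$. □

### 5.2. Minimum fragments.

The factor $64^r$ prevents a direct appeal to the selector theorem of Park and Pham [13]. We follow the witness argument of Bednorz et al. [3, §3.1] and, as in [13], keep track of the number of elements of each weight.

**Theorem 5.1.** *Every attainable table satisfies $D(s,t)\le6\cdot2^{100}K\,\mathbb E[H(X_p)]$.*

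Proof. Assume $d=D(s,t)\ge1$, and let $\mathcal S$ be the set of possible values of $\mathbf S$. Let $M$ be the power of two in $[d,2d)$, and put $\hat w_x=\min\{w_x,M\}$. Then $\hat w(S)\ge d$ for $S\in\mathcal S$. For $k\ge0$, set

$$S_k=S[2^{-k}M],\qquad r_k(S)=|S_k|+k+1 .$$

Call $X\subset\mathcal P$ *bad* if $H(X)<d/2$. For bad $X$ and $S\in\mathcal S$,

$$\sum_{k\ge0}2^{-k}M\,|S_k\setminus X|=2\hat w(S\setminus X)>\hat w(S),$$

whereas

$$\sum_{k\ge0}2^{-k}M\,r_k(S)=2\hat w(S)+4M\le10\,\hat w(S).$$

Hence $|S_k\setminus X|>r_k(S)/10$ for some $k$. Since $r_k(S)\to\infty$, there is a largest such $k$, denoted by $\kappa(S,X)$.

Call $S'\in\mathcal S$ *admissible* for $(S,X)$ if, with $k=\kappa(S',X)$,

$$S'_k\setminus X\subset S\quad\text{and}\quad r_i(S')=r_i(S)\ \text{ for }0\le i\le k.$$

The chain $S$ itself is admissible. Choose an admissible $S'$ that minimizes first $k$ and then $|S'_k\setminus X|$. The *fragment* of $(S,X)$ is $F=S'_k\setminus X$, and its *profile* is $\mathbf r=(r_0(S),\dots,r_k(S))$. Writing $r$ for the last entry of the profile, we have

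$$F\subset S_k,\qquad|S_k|\le r,\qquad|F|>r/10.\tag{3}$$

We claim that, for fixed $Z$, $\mathbf r$, and $f$, all fragments with $X\cup F=Z$, profile $\mathbf r$, and $|F|=f$ lie in one set of size at most $r$. Fix a pair $(S^\circ,X^\circ)$ with these data, and let $S^*$ be its chosen admissible chain. Then $S^*_k\subset Z$ and $Z\setminus X^\circ\subset S_k^*$. For any pair $(S,X)$ with the same data and any $i>k$,

$$|S^*_i\setminus X|\le|S^*_i\setminus Z|+f=|S^*_i\setminus X^\circ|\le r_i(S^*)/10 .$$

Thus $\kappa(S^*,X)\le k$. Because $S_k^*\setminus X\subset Z\setminus X=F\subset S$, the chain $S^*$ is admissible for $(S,X)$. Minimality forces $\kappa(S^*,X)=k$ and $S_k^*\setminus X=F$. Hence $F\subset S^*_k$, which proves the claim. Summing over $f$, at most $2^r$ fragments correspond to given $Z$ and $\mathbf r$.

For bad $X$, let $\mathcal F(X)$ be the set of pairs $(F,\mathbf r)$ that arise as $S$ ranges over $\mathcal S$. By (3) and Lemma 5.1,

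$$1\le\sum_{(F,\mathbf r)\in\mathcal F(X)}64^r(2q)^F.\tag{4}$$

Put $L=2^{100}$ and define $\rho_x$ by $\rho_x/(1-\rho_x)=2Lq_x$. Then

$$\mathbb P(X_\rho=X)\,(2q)^F=L^{-|F|}\,\mathbb P(X_\rho=X\cup F).$$

Profiles are strictly increasing sequences of positive integers, so at most $2^r$ of them end in $r$. Multiplying (4) by $\mathbb P(X_\rho=X)$ and summing over bad $X$ gives

$$\mathbb P(X_\rho\text{ is bad})\le\sum_{r\ge1}2^r\,2^r\,64^r\,L^{-r/10}=\sum_{r\ge1}4^{-r}=\frac13 .$$

Therefore $\mathbb E[H(X_\rho)]\ge d/3$. Since $\rho_x\le2LKp_x$, Lemma 3.1 completes the proof. □

## 6. The upper bound.

This section proves the converse estimate.

**Theorem 6.1.** *Every closed table satisfies $\mathbb E[H(X_p)]\le2^{70}D(s,t)+2^{\ell+2}$.*

In §6.1 we isolate the part of a chain that $D$ does not explain, and in §6.2 we arrange it in a tree. Section 6.3 shows that the bottleneck sets used in this tree are paid for by rare elements further down. A union bound in §6.4 concludes the proof.

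Throughout, $D$ is closed and

$$\gamma=2^{-11},\qquad\eta=2^{-70}.$$

When $h\ge1$ and $4^h\ge|\mathcal P|$, we enlarge $B(u,v,j,h)$ to contain all elements of weight at most $2^j$. This preserves (B1)–(B3).

### 6.1. Rigid chains.

Let $R\subset\mathcal P$ be a chain. For $u\prec v$ in $R\cup\{s,t\}$, let $g(u,v)$ be the sum of $D$ over the consecutive pairs of $R\cup\{s,t\}$ from $u$ to $v$. Set

$$e(u,v)=D(u,v)-g(u,v),\qquad\omega(u,v)=w(R\cap(u,v)).$$

Since no series step is possible, $e$ is nonnegative and superadditive:

$$e(u,v)\ge e(u,z)+e(z,v)\qquad\text{for }z\in R\cap(u,v).\tag{5}$$

**Definition 6.1.** The chain $R$ is *rigid* if $e(u,v)\le\eta\,\omega(u,v)$ for all $u\prec v$ in $R\cup\{s,t\}$.

**Lemma 6.1.** *Every $X\subset\mathcal P$ contains a rigid chain $R$ with $H(X)\le\eta^{-1}D(s,t)+w(R)$.*

Proof. Let $S$ be a heaviest chain in $X$, and choose $R\subset S$ to maximize $\Phi(R)=g(s,t)+\eta w(R)$. Deleting $R\cap(u,v)$ changes $\Phi$ by $e(u,v)-\eta\omega(u,v)$, so $R$ is rigid. Moreover,

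$$\eta w(S)\le\Phi(S)\le\Phi(R)\le D(s,t)+\eta w(R).\qquad\square$$

### 6.2. The tree of a rigid chain.

Fix a nonempty rigid chain $R$. We build a binary tree with root $(s,t)$, whose nodes are pairs $W=(u,v)$ from $R\cup\{s,t\}$ with $\omega(W)>0$. Each node receives integers $j_W,h_W$ and a *pivot*

$$x_W\in R\cap W\cap B(u,v,j_W,h_W).$$

We write $w_W$ for the weight of the pivot, and put

$$i_W=\lfloor\log\omega(W)\rfloor,\qquad B_W(h)=\bigcup_{0\le j\le\min\{i_W,\ell\}}B(u,v,j,h).$$

The node $W$ is *concentrated* if some $x\in R\cap W$ has $w_x\ge\gamma\omega(W)$. In this case, take such an $x$ as pivot, and set $j_W=\log w_x$ and $h_W=0$. Rigidity gives

$$D(u,x,v)\ge g(u,v)+\gamma\omega(W)>D(u,v),$$

so $x\in B(u,v,j_W,0)$ by (B2). Each of $(u,x)$ and $(x,v)$ becomes a child if its $\omega$-value is at least $\gamma w_x$. Otherwise, its elements are *dropped*.

Every other node is *diffuse*. In this case, let $h_W$ be the least $h\ge0$ with

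$$w\big(R\cap W\cap B_W(h)\big)\ge\tfrac34\,\omega(W).$$

Choose a pivot $x\in R\cap W\cap B_W(h_W)$ such that each of the sets

$$\{y\prec x\},\quad\{y\succ x\},\quad\{w_y\le w_x\},\quad\{w_y\ge w_x\}\qquad(y\in R\cap W)\tag{6}$$

has weight at least $\omega(W)/8$. This is possible because the four requirements together exclude weight at most $(\frac12+2\gamma)\omega(W)$. Choose $j_W\le i_W$ with $x\in B(u,v,j_W,h_W)$. Both $(u,x)$ and $(x,v)$ become children.

In either case, a child $V$ of $W$ satisfies

$$\gamma^2\omega(W)\le\omega(V)\le(1-\gamma)\,\omega(W).\tag{7}$$

We write $V\subseteq W$ if $V$ equals $W$ or descends from it. Let $G_W$ be the set of pivots of the concentrated nodes $V\subseteq W$, and let $N$ be the number of nodes.

**Lemma 6.2.** *The tree has the following properties:*

(i) *$w(G_W)\ge\frac{15}{16}\omega(W)$ for every node $W$.*

(ii) *At least $N/2$ nodes are concentrated.*

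(iii) *$\sum_W\log(\omega(W)/w_W)\le2^{24}N$.*

Proof. (i) Every element of $R\cap W$ is a pivot or is dropped, and the dropped ones weigh at most $2\gamma\omega(W)$. For a diffuse node $V$, the last set in (6) gives

$$w_V\le8\sum_{y\in R\cap V}\frac{w_y^2}{\omega(V)}.$$

Fix $y$. Along the diffuse nodes containing $y$, each value of $\omega$ is at most $7/8$ of the previous one, and $w_y/\omega(V)<\gamma$ throughout. These ratios therefore sum to at most $8\gamma$. Hence the diffuse pivots in $W$ weigh at most $64\gamma\omega(W)$. Since $66\gamma<1/16$, (i) follows.

(ii) Diffuse nodes have two children, and all leaves are concentrated.

(iii) We claim that

$$\sqrt{\omega(W)/w_W}\le\gamma^{-1}\sum_{y\in G_W}\sqrt{w_y/\omega(W)} .$$

For concentrated $W$, the term $y=x_W$ suffices. For diffuse $W$, (i) and (6) show that the $y\in G_W$ with $w_y\le w_W$ weigh at least $\omega(W)/16$. Each of them satisfies $\sqrt{w_y}\ge w_y/\sqrt{w_W}$, which proves the claim.

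Now sum over $W$. By (7), each of the at most $N$ pivots $y$ satisfies $\sum_{W\ni y}\sqrt{w_y/\omega(W)}\le2/\gamma$. Since $\log z\le2\sqrt z$, the sum in (iii) is at most $4N/\gamma^2=2^{24}N$. □

### 6.3. A packing inequality.

Call $W$ *charged* if $h_W\ge1$. Charged nodes are diffuse. Specifying the pivot of such a node will cost a factor $4^{h_W}$ in the union bound. We recover this factor from its concentrated descendants.

For a concentrated node $V=(a,b)$, write $I_V=B(a,b,j_V,0)$. Let $W$ be a charged ancestor of $V$. For $x\in I_V\setminus B_W(h_W-1)$, define

$$\begin{aligned}U_{W,V}(x)&=\{y\in I_V\setminus B_W(h_W-1):D(a,y,b)\ge D(a,x,b)\},\\ c_{W,V}(x)&=-\log q\big(U_{W,V}(x)\big).\end{aligned}\tag{8}$$

By (B2), $c_{W,V}(x)>1$. For the remaining $x\in I_V$, set $c_{W,V}(x)=0$. We abbreviate $c_{W,V}=c_{W,V}(x_V)$.

For charged $W$, let $\mathcal A_W$ consist of the maximal nodes among the concentrated $V\subseteq W$ with $x_V\notin B_W(h_W-1)$. By the minimality of $h_W$ and Lemma 6.2(i), the set $G_W\setminus B_W(h_W-1)$ weighs at least $\omega(W)/8$. It is covered by the members of $\mathcal A_W$, which are concentrated, so

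$$\sum_{V\in\mathcal A_W}w_V\ge\gamma\,\omega(W)/8 .$$

Let $\mu_W>0$ be a median of the ratios $c_{W,V}/w_V$ over $V\in\mathcal A_W$, weighted by $w_V$. Let $\mathcal A_W^-$ and $\mathcal A_W^+$ consist of the members with ratio at most $\mu_W$ and at least $\mu_W$, respectively. The *weight* of a family of nodes means the total weight of their pivots. Both families then weigh at least $\gamma\omega(W)/16$. Denote the weight of $\mathcal A_W^-$ by $A_W$, and set

$$\beta_W=\min\{h_W/\mu_W,\ A_W\}.$$

Roughly, $\beta_W$ is the weight that one route avoiding $B_W(h_W-1)$ can collect. The next lemma, a packing condition of Carleson type, rests on the fact that such routes can be nested.

**Lemma 6.3.** *For every node $W$,*

$$\sum_{V\subseteq W,\ V\text{ charged}}\beta_V\le2^{-38}\,\omega(W).$$

*In particular, $\beta_W=h_W/\mu_W$ for every charged $W$.*

Proof. The second assertion follows from the first because $A_W\ge2^{-15}\omega(W)$. We prove the first by induction from the leaves. Denote its left-hand side by $\beta$. All nodes considered below lie in the subtree of $W$.

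*Step 1: Groups.* For charged $V$, list the members of $\mathcal A_V^-$ from left to right. Each member of weight at least $\beta_V/4$ forms a group by itself. Collect the others, in order, into groups of weight in $[\beta_V/4,\beta_V/2)$, and discard a remainder of weight less than $\beta_V/4$. There are at most $4A_V/\beta_V$ groups, and their total weight lies in $[3A_V/4,A_V]$.

A group of $V$ *blocks* a proper descendant $V'$ of $V$ if one of its members $V''$ satisfies $V''\subseteq V'$ or $V'\subseteq V''$. At most

$$2+4\omega(V')/\beta_V\tag{9}$$

groups block $V'$. Indeed, if a member contains $V'$, only its group blocks $V'$. Otherwise, the members inside $V'$ are consecutive in the list. At most two groups then lie partly inside $V'$, and at most $4\omega(V')/\beta_V$ lie entirely inside.

*Step 2: The gain from one group.* Let $\mathcal G$ be a group of $V=(u,v)$, with weight $w(\mathcal G)$. Let $V_1,\dots,V_k$ be proper descendants of $V$ that are pairwise incomparable in the tree and are not blocked by $\mathcal G$. We claim that

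$$e(V)\ge w(\mathcal G)+\sum_ie(V_i).\tag{10}$$

Suppose first that $\mathcal G$ has one member, with pivot $x$. Since $x\notin B_V(h_V-1)$, (B2) gives $D(u,v)\ge D(u,x,v)$. Each $V_i$ lies on one side of $x$, so (10) follows from (5).

Suppose next that $\mathcal G$ has at least two members. Then

$$2<\sum_{V'\in\mathcal G}c_{V,V'}\le\mu_V\beta_V/2\le h_V/2 ,$$

so this sum is at most $h_V-1$. Form the route whose junctions are $u$, $v$, and the endpoints of the members of $\mathcal G$. Its active stages are the members $V'$, with the sets $U_{V,V'}(x_{V'})$. This route has rank at most $i_V$ and chance at least $2^{-(h_V-1)}$, and its support avoids $B_V(h_V-1)$. By (B3), its value is at most $D(u,v)$.

An active stage $V'$ has value at least $g(V')+w_{V'}$, and each $V_i$ lies within a passive stage. Subtracting $g(u,v)$ and using (5) proves (10).

*Step 3: A random choice of groups.* Put $\theta=2^{-31}$. Independently for each charged $V$, choose at most one group, each group having probability $\theta\beta_V/A_V$. The expected weight chosen at $V$ lies between $\frac34\theta\beta_V$ and $\theta\beta_V$. *Retain* the group chosen at $V'$ unless $V'$ is blocked by the group chosen at one of its ancestors.

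Apply (5) and (10) from the leaves upward, taking for the $V_i$ the maximal proper descendants with retained groups. This shows that the total retained weight is always at most $e(W)\le\eta\omega(W)$.

On the other hand, by (9), the choice at $V$ blocks $V'$ with probability at most

$$\pi_{V,V'}=\frac{16\theta}{\gamma}\left(\frac{2\beta_V}{\omega(V)}+\frac{4\omega(V')}{\omega(V)}\right).$$

The induction hypothesis for the children of $V$ gives $\sum_{V'\subsetneq V}\beta_{V'}\le\omega(V)$. By (7), $\sum_{V\supsetneq V'}\omega(V')/\omega(V)\le1/\gamma$. Summing over pairs of charged nodes, we obtain

$$\sum_{V'\subsetneq V}\beta_{V'}\pi_{V,V'}\le\frac{16\theta}{\gamma}\Big(2+\frac4\gamma\Big)\beta\le\frac\beta4 .$$

By independence, the expected retained weight is at least $\frac34\theta\beta-\frac14\theta\beta$. Hence $\beta\le2\eta\,\omega(W)/\theta=2^{-38}\omega(W)$. □

A concentrated node may have many charged ancestors, which must share what it contributes. For charged $W$, let $\lambda_W$ be the least integer power of two that is at least

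$$\big(2^{19}\beta_W+\eta w_W\big)/\omega(W).$$

Lemma 6.3 gives

$$\sum_{V\subseteq W,\ V\text{ charged}}\lambda_V\,\omega(V)\le2(2^{-19}+\eta)\,\omega(W)\le\frac{\gamma}{32}\,\omega(W).\tag{11}$$

Say that a charged node $W$ *reaches* a concentrated descendant $V$ if the values $\lambda$ of the charged nodes on the tree path from $W$ to $V$, including $W$, sum to at most one. For each $V$, the values $\lambda_W$ of the nodes that reach it then sum to at most one.

**Lemma 6.4.** *The tree satisfies*

$$\sum_{W\text{ reaches }V}\lambda_W\,c_{W,V}\ge6\sum_Wh_W,\tag{12}$$

*where the left-hand sum is over pairs $(W,V)$.*

Proof. Fix a charged $W$. By (11) and Markov's inequality, the concentrated descendants that $W$ does not reach weigh at most $\gamma\omega(W)/32$. The members of $\mathcal A_W^+$ that it reaches therefore weigh at least $\gamma\omega(W)/32$. Their contribution to (12) is at least

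$$\frac{2^{19}\beta_W}{\omega(W)}\cdot\mu_W\cdot\frac{\gamma\,\omega(W)}{32}=8h_W.\qquad\square$$

### 6.4. The union bound.

The *scheme* of a rigid chain consists of the shape of its tree, with left and right children distinguished, and the following labels: the type of each node, the integers $i_W,j_W,h_W$, and the numbers $\lambda_W$. The scheme does not record the pivots.

A *realization* of a scheme assigns to each node $W$ a pivot in $(u,v)\cap B(u,v,j_W,h_W)$. Here the pair $(u,v)$ is determined by the pivots of the ancestors, as in §6.2. The pivots of a realization are distinct. The functions in (8) are defined for every realization, and $c_{W,V}(\cdot)$ depends only on the scheme and the pivots of the proper ancestors of $V$. Call a realization *costly* if it satisfies (12).

**Lemma 6.5.** *For a scheme with $N$ nodes, the probability that $X_p$ contains all pivots of some costly realization is at most*

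$$(2/K)^{N/2}\prod_W2^{-h_W}.$$

Proof. Fix a concentrated node $V=(a,b)$, the pivots of its proper ancestors, and a charged ancestor $W$. List $I_V\setminus B_W(h_W-1)$ in nonincreasing order of $D(a,x,b)$. Then $q(U_{W,V}(x))$ is at least the mass of the list up to and including $x$. Since $q(I_V)<1/2$,

$$\sum_{x\in I_V}q_x\,2^{c_{W,V}(x)/2}\le\frac12+\int_0^{1/2}z^{-1/2}\,dz<2 .$$

Define $f_V(x)=\prod_{W\text{ reaches }V}2^{\lambda_Wc_{W,V}(x)/2}$. The exponents $\lambda_W$ sum to at most one, so Hölder's inequality gives $\sum_{x\in I_V}q_xf_V(x)\le2$. On $I_V$ we have $q_x<1$, and hence $p_x=q_x/K$. Therefore

$$\sum_{x\in I_V}p_xf_V(x)\le2/K.\tag{13}$$

At a diffuse node $W$, the sum of $p_x$ over the possible pivots is at most $4^{h_W}$, by (B1).

A costly realization satisfies $\prod_Vf_V(x_V)\ge\prod_W8^{h_W}$. The probability in question is thus at most

$$\Big(\prod_W8^{-h_W}\Big)\sum_{\text{realizations}}\ \prod_Wp_{x_W}\prod_{V\text{ concentrated}}f_V(x_V).$$

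Sum over the pivots from the leaves upward, using (13), the bound $4^{h_W}$, and Lemma 6.2(ii). □

Proof of Theorem 6.1. We count the schemes with $N$ nodes that arise from rigid chains with $w(R)\ge2^{\ell+1}$, leaving the values $h_W$ aside for the moment.

- There are at most $4^N$ shapes, and at most $3^N$ ways to specify the types and the charged nodes.
- Lemma 6.2(i) gives $w(R)\le2^{\ell+1}N$, so there are at most $2^N$ choices of $i_W$ at the root.
- By (7), the label $i_W$ of a child has at most 23 possible values, given that of its parent.
- The numbers $i_W-j_W$ and $\log(1/\lambda_W)$ are nonnegative integers, bounded by $\log(\omega(W)/w_W)$ and $70+\log(\omega(W)/w_W)$, respectively. There are at most $2N$ of them, and by Lemma 6.2(iii) their sum is at most $(70+2^{25})N$. This leaves at most $\binom{(72+2^{25})N}{2N}\le2^{52N}$ choices.

In total there are at most $2^{62N}$ choices. Summing $\prod_W2^{-h_W}$ over the values $h_W$ contributes at most $2^N$.

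By Lemma 6.4, the pivots of a rigid chain form a costly realization of its scheme. Lemma 6.5 therefore shows that $X_p$ contains a rigid chain of weight at least $2^{\ell+1}$ whose tree has $N$ nodes with probability at most

$$2^{63N}(2/K)^{N/2}\le2^{-N}.$$

For an integer $r\ge1$, the tree of a rigid chain of weight greater than $2^{\ell+1}r$ has more than $r$ nodes. Such a chain occurs in $X_p$ with probability at most $2^{-r}$. Hence the heaviest rigid chain in $X_p$ has expected weight at most $2^{\ell+2}$, and Lemma 6.1 completes the proof. □

## 7. Applications.

We now return to an acyclic network with independent nonnegative durations, excluding the trivial case $T=0$ almost surely. We call the input *finite* if each duration is given by a finite list of rational values and rational probabilities, written in binary. Section 7.1 treats the mean, and §7.2 treats general convex costs.

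### 7.1. The expected completion time.

**Theorem 7.1.** *Let the durations be integrable, let $\tau$ and $\sigma$ be as in §3, and let $D$ be an attainable closed table for the associated poset. Then $\Delta\stackrel{\rm def}{=}\tau+\sigma D(s,t)$ satisfies*

$$2^{-233}\,\Delta\le\mathbb E[T]\le2^{71}\,\Delta .$$

*For finite input, such a number $\Delta$ can be computed in deterministic polynomial time.*

Proof. Lemma 3.2 and Theorem 5.1 give $\Delta\le(4+6\cdot2^{230})\,\mathbb E[T]$. Lemma 3.2 and Theorem 6.1 give $\mathbb E[T]\le2^{71}\sigma D(s,t)+10\tau$.

For a network with $n$ activities, the associated poset has at most $n(\ell+1)$ elements, and $2^\ell\le2n$. For finite input, $\tau$ and the probabilities $p_x$ are computable in polynomial time. Theorem 4.1 then applies. □

**Remark 7.1.** The distributions enter only through $\tau$ and the at most $n(\ell+1)$ numbers $p_x$. By Lemma 3.1, replacing each $p_x$ by a rational probability within a factor two costs at most a factor two in each bound. The algorithm thus also applies to continuous durations, including heavy-tailed ones with finite mean, whenever $\tau$ and such approximations are available.

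### 7.2. Expected shortfall and convex costs.

Let $T^{(m)}$ be the maximum of $m$ independent copies of $T$. It is the completion time of $m$ copies of the network in parallel. Symmetry allows us to handle exponentially large $m$.

**Lemma 7.1.** *Given finite input and an integer $m\ge1$ in binary, one can compute in deterministic polynomial time a number $v_m$ with $v_m\le\mathbb E[T^{(m)}]\le2^{304}v_m$.*

Proof. Paths in the enlarged network still have at most $n$ activities, and the left-hand side of (2) is multiplied by $m$. The associated poset consists of $m$ mutually incomparable copies of a poset of polynomial size. Run the algorithm of Theorem 4.1 on one copy, but accept total chance $1/(2m)$ for parallel steps at the pair $(s,t)$. Extend the resulting table to all copies by symmetry.

The extended table is attainable. Steps at pairs other than $(s,t)$ can be repeated in each copy, and series steps at $(s,t)$ remain valid. The $m$ copies of a family accepted at $(s,t)$ form a bundle.

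The extended table is also closed. It admits no series step, and (B1)–(B3) need checking only at $(s,t)$. In one copy, the set in (B2) has mass less than $1/(2m)$, so its full mass is less than $1/2$. Take $B(s,t,j,h)$ to be the union of the corresponding sets over all copies. For $h\ge1$, fewer than $2^{h-1}$ routes contribute to it, so (B1) holds as before. A route with at least two stages lies in one copy, where the greedy rule gives (B3). For a one-stage route, (B3) follows from (B2).

Theorem 7.1 now applies, and we take $v_m=2^{-233}\Delta$. □

Let $Q$ be the nonincreasing rearrangement of $T$ on $(0,1)$, and set

$$\Psi_T(\alpha)=\int_0^\alpha Q(y)\,dy .$$

The *expected shortfall* of $T$ at level $\alpha\in(0,1]$ is $\Psi_T(\alpha)/\alpha$. We use a standard characterization of the increasing convex order (Shaked and Shanthikumar [14, §4.A]): for integrable $T'$ and $T$, one has $\Psi_{T'}\le\Psi_T$ on $[0,1]$ if and only if $\mathbb E[\varphi(T')]\le\mathbb E[\varphi(T)]$ for all nondecreasing convex $\varphi$.

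**Theorem 7.2.** *For finite input, one can compute in deterministic polynomial time the law of a finitely supported random variable $\widehat T\ge0$ such that*

$$\mathbb E[\varphi(\widehat T)]\le\mathbb E[\varphi(T)]\le\mathbb E[\varphi(2^{307}\,\widehat T)]$$

*for every nondecreasing convex $\varphi$. In particular, for all $r\ge1$ and $\alpha\in(0,1]$, the $L^r$-norms of $\widehat T$ and $T$ agree within a factor $2^{307}$, as do their expected shortfalls at level $\alpha$.*

Proof. We have

$$\mathbb E[T^{(m)}]=\int_0^1Q(y)\,m(1-y)^{m-1}\,dy .$$

The density $m(1-y)^{m-1}$ is at most $m$ everywhere and at least $m/3$ on $[0,1/m]$. Since $Q$ is nonnegative and nonincreasing,

$$\tfrac13\,m\Psi_T(1/m)\le\mathbb E[T^{(m)}]\le m\Psi_T(1/m).\tag{14}$$

Let $k_0\ge0$ be the least integer for which $2^{-k_0}$ is at most the product of the smallest positive probabilities of the individual durations. Then $k_0$ is polynomial in the input length, and $\Psi_T$ is linear on $[0,2^{-k_0}]$.

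Use Lemma 7.1 for $m=2^k$, $0\le k\le k_0$. Let $\Psi$ be the least nondecreasing concave function on $[0,1]$ that lies above $(0,0)$ and all the points $(1/m,v_m/m)$. The function $\Psi_T$ is nondecreasing and concave, so (14) gives $\Psi\le\Psi_T$. It also gives

$$\Psi_T(2^{-k})\le3\cdot2^{304}\,\Psi(2^{-k})\qquad(0\le k\le k_0).$$

For $2^{-k}\le\alpha\le2^{-k+1}$ with $1\le k\le k_0$, concavity of $\Psi_T$ and monotonicity of $\Psi$ yield

$$\Psi_T(\alpha)\le2\Psi_T(2^{-k})\le2^{307}\Psi(\alpha).$$

For $\alpha\le2^{-k_0}$, the same bound follows from the linearity of $\Psi_T$ and the concavity of $\Psi$.

Finally, $\Psi$ is piecewise linear and computable in polynomial time. Let $\widehat T$ take each slope of $\Psi$ with probability equal to the length of the corresponding interval. Then $\Psi_{\widehat T}=\Psi$, so $\Psi_{\widehat T}\le\Psi_T\le\Psi_{2^{307}\widehat T}$, which proves the theorem. □
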